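# Failures Suffice, and Successes Do Not, for Statistically Efficient Learning in Offline RL with Linear $q^\pi$-Realizability and Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns offline reinforcement learning (RL) with horizon $H$, when the action values of all policies are linear in $d$ known features. Tkachuk et al. (2024) proved that polynomially many trajectories are enough in this setting if the concentrability coefficient $C$ is bounded. Their learner sees every episode, whatever its outcome. We ask whether the episodes of a single outcome would do, when the action probabilities of the data collection policy are logged.

The answer depends on the outcome. From $\tilde O(CH^3d/\epsilon^2+C^2H^4d/\epsilon)$ *failed* trajectories alone, one can learn a policy whose excess failure rate is at most $\epsilon$ times the failure rate of the data collection policy. This holds however rare failures are, and the leading term is optimal in $C$, $d$ and $\epsilon$ up to logarithms. From *successful* trajectories alone, $\Omega(2^H)$ samples can be necessary, even with three states per stage. Failures also stop being enough if only the optimal policy is covered.

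Failures reveal only ratios of values, for which the pointwise confidence intervals behind earlier learners are unavailable. Our main tool is a rule for "skipping" states that is exactly unbiased for two rival value estimates at once.

## 1 Introduction

In offline RL, a learner must find a good policy for a Markov decision process (MDP) from the logs of another policy. In a large state space this needs assumptions on coverage and on representation. Two standard ones are *concentrability*, under which no policy visits a state-action pair much more often than the data does, and *linear $q^\pi$-realizability*, under which every policy has linear action values. They are insufficient for general transition data (Foster et al., 2022) and sufficient for trajectory data (Tkachuk et al., 2024).

The positive result requires trajectories to be recorded regardless of how they end. Many logs are not made this way. A vehicle uploads its recording after an incident, and a disease registry contains only the people who fell ill. Demonstration datasets are filtered in the opposite direction and keep only the successes. Either filter distorts the transition probabilities and makes the outcome constant across the data. This leads to the following question:

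> *"Under linear $q^\pi$-realizability and concentrability, can a near-optimal policy be learned efficiently from the trajectories of one outcome only?"*

We show that the answer is yes for failures and no for successes (Table 1). The number of failures needed does not depend on the number of states, on any norm bound, or on the failure rate. The learner does not even need to know how many episodes were run.

| Work | Data | Coverage | Structure | Result |
|---|---|---|---|---|
| Foster et al. (2022) | Transitions | Conc | $q^\pi$ | ✗ |
| Tkachuk et al. (2024, 2026); Zheng (2026) | All trajectories | Conc | $q^\pi$ | ✓ |
| **Theorem 1** | **Failures** | Conc | $q^\pi$ | ✓ |
| **Theorem 3** | **Successes** | Conc | Tabular | ✗ |
| **Theorem 4** | **Failures** | Conc for $\pi^\star$ only | Linear MDP | ✗ |

*Table 1: Conc is concentrability and $q^\pi$ is linear $q^\pi$-realizability. A ✓ marks polynomial sample complexity and a ✗ its impossibility. In the last three rows the action probabilities are logged, and error is measured relative to the failure rate of the data collection policy.*

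## 2 Related Works

**Lower bounds:** Foster et al. (2022) use data that does not form trajectories. Jia et al. (2024) allow trajectories, but assume realizability only for the policy being evaluated. Our lower bounds have both trajectories and all-policy realizability. Their hardness comes from selection on the outcome.

**Upper bounds:** Weisz et al. (2023) showed that skipping states where the action barely matters turns a linearly $q^\pi$-realizable MDP into an approximately linear one. Tkachuk et al. (2024) brought this idea to offline RL, and Tkachuk et al. (2026) sharpened the rate and treated policy evaluation. Zheng (2026) gave a polynomial-time learner, whose analysis builds a *witness* policy with values exactly equal to the means of the skipped regression targets. We use both skipping and a witness policy. These offline learners all need unfiltered data, and their errors are additive. Ayoub et al. (2024) prove bounds that shrink with the optimal cost, using unfiltered data and Bellman completeness.

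**Data selected on the outcome:** Imitating successes is analyzed by Brandfonbrener et al. (2022) and Russo (2026). Sarangi and Sinha (2026) contrast successes with failures. For a single decision, it is classical that randomization lets one estimate relative risks from the cases alone (the *case-only design*; see Dai et al., 2016). Theorem 1 is a sequential counterpart with polynomial dependence on the horizon.

**Techniques:** Xie and Jiang (2021) compare value functions in pairs. The statistic $(f-g)/(f+g)$ comes from robust hypothesis testing (Suresh, 2021). Refereeing two provers, one of them honest, is an idea from complexity theory (Feige and Kilian, 1997).

## 3 Setting

We write $[i:j]=\{i,\dots,j\}$, $[j]=[1:j]$ and $x_+=\max\{x,0\}$. The median of three numbers is denoted by $\operatorname{med}$.

The MDP has a finite state space, partitioned into stages $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and a finite ordered action set $\mathcal A$. For $s\in\mathcal S_h$ with $h<H$, the kernel $P(\cdot|s,a)$ is a distribution on $\mathcal S_{h+1}$. At stage $H$, sums over next states are empty. States that no policy can reach are deleted.

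The *cost* $c(s,a)\in[0,1]$ is the probability that a failure occurs when $a$ is taken in $s$. Policies are memoryless and may randomize. For a policy $\pi$, the functions $v^\pi$ and $q^\pi$ give the expected total remaining cost, and $J(\pi)=v^\pi(s_1)$. If an episode can fail at most once, $J(\pi)$ is the probability that it fails. An optimal policy $\pi^\star$ minimizes $v^\pi$ at every state, and $J^\star=J(\pi^\star)$.

Let $\nu^\pi(s)$ and $\nu^\pi(s,a)$ be the probabilities that $\pi$ visits $s$ and $(s,a)$. For a function $f$ of states and actions, write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. The data collection policy is $\pi^0$. Its values and visit probabilities are written $v^0,q^0,J^0,\mu$, and we assume $J^0>0$.

### 3.1 Assumptions and Problem Statement

The first two assumptions are those of Tkachuk et al. (2024), without misspecification and without norm bounds.

**Assumption 1 (Linear $q^\pi$-Realizability).** There is a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ such that, for every policy $\pi$ and stage $h$, some $\psi_h(\pi)\in\mathbb R^d$ satisfies $q^\pi(s,a)=\langle\phi(s,a),\psi_h(\pi)\rangle$ on $\mathcal S_h\times\mathcal A$.

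**Assumption 2 (Concentrability).** A known $C\ge1$ satisfies $\nu^\pi(s,a)\le C\mu(s,a)$ for all $\pi,s,a$.

Changing $\pi^0$ at a single state shows that $\pi^0(a|s)\ge1/C$ for all $s,a$. In particular, $|\mathcal A|\le C$.

**Assumption 3 (Failure Data).** The data consists of $n$ independent *reports*. A report $(S_1,A_1,\dots,S_\tau,A_\tau)$ is a trajectory up to a failure, with law
$$
Q(s_1,a_1,\dots,s_t,a_t)=\frac{\mathbb P_{\pi^0}(s_1,a_1,\dots,s_t,a_t)\,c(s_t,a_t)}{J^0},\qquad t\in[H].
$$
For each $h\le\tau$, the learner sees $A_h$, $\phi(S_h,\cdot)$ and $\pi^0(\cdot|S_h)$.

When episodes fail at most once, $Q$ is the law of an episode conditioned on failing. The action probabilities cannot be omitted. For $H=1$, the instance $\pi^0=(\frac13,\frac23)$, $c=(\frac23,\frac13)$ and its mirror image produce the same actions in their reports, but have opposite optimal actions.

**Problem 1.** Under Assumptions 1–3, do $n=\operatorname{poly}(d,H,C,1/\epsilon,\log(1/\delta))$ reports suffice to find, with probability at least $1-\delta$, a policy $\hat\pi$ such that
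$$J(\hat\pi)-J^\star\le\epsilon J^0\ ?$$

## 4 Results

Our main theorem answers Problem 1 positively (proof in Section 5).

**Theorem 1.** There is a universal constant $K$ such that, under Assumptions 1–3 and for all $\gamma\in(0,1]$ and $\delta\in(0,1)$, the policy $\hat\pi$ defined in Section 4.4 satisfies, with probability at least $1-\delta$,
$$
J(\hat\pi)\le(1+\gamma)J^\star+K\Big(\frac{CH^2}{\gamma}+C^2H^3\Big)\frac{dH\log(2nHC)+\log(1/\delta)}{n}\,J^0 .
$$
In particular, with $\gamma=\epsilon/2$, a sample of size $n=\tilde O(CH^3d/\epsilon^2+C^2H^4d/\epsilon)$ gives $J(\hat\pi)-J^\star\le\epsilon J^0$.

Here $\tilde O$ hides logarithms of $d,H,C,1/\epsilon,1/\delta$ only. If some policy never fails, then $\gamma=1$ gives the fast rate $J(\hat\pi)=\tilde O(C^2H^4d/n)J^0$.

Three lower bounds complement this result (proofs in Appendix E). They hold even when the learner sees state identities and knows $\pi^0$ and $\phi$ everywhere. The first matches the leading term in $C$, $d$ and $\epsilon$.

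**Theorem 2.** Let $C,d\ge3$, $H\ge2$, $\epsilon\le1/16$ and $n\le C(H-1)(d-2)/(1408\epsilon^2)$. For every learner there is an instance satisfying Assumptions 1–3 on which $J(\hat\pi)-J^\star>\epsilon J^0$ with probability at least $1/7$.

The second shows that the two outcomes are not interchangeable.

**Theorem 3.** Let $H\ge3$, and suppose the data consists of $n\le2^H/12$ full trajectories of $\pi^0$ conditioned on *not* failing. For every learner there is an MDP with at most three states per stage, satisfying Assumptions 1 and 2 with $d=6$ and $C=12H$, on which $J(\hat\pi)-J^\star\ge1/4$ with probability at least $1/4$. In this MDP, $\pi^0$ succeeds with probability at least $1/6$.

With unfiltered data from a linear MDP, it is enough to cover one optimal policy (Jin et al., 2021). The third bound shows that Theorem 1 has no such extension.

**Theorem 4.** Let $H\ge52$ and $n\le1.1^{H-2}/12$. For every learner there is a linear MDP with $d=6$, satisfying Assumptions 1 and 3 and $\nu^{\pi^\star}\le8\mu$, on which $J(\hat\pi)-J^\star\ge J^0/6$ with probability at least $1/4$.

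### 4.1 Background Theory

Reports form a Markov chain, namely the Doob transform of the original chain by $v^0$.

**Lemma 1.** For $s\in\mathcal S_h$, we have $Q(\tau\ge h,S_h=s)=\mu(s)v^0(s)/J^0$. Given this event and the earlier part of the report, the events $\{A_h=a,\tau=h\}$ and $\{A_h=a,\tau>h,S_{h+1}=s'\}$ have respective probabilities
$$
\frac{\pi^0(a|s)\,c(s,a)}{v^0(s)}\qquad\text{and}\qquad\frac{\pi^0(a|s)\,P(s'|s,a)\,v^0(s')}{v^0(s)} .
$$

*Proof.* Summing over continuations shows that a report begins with $(s_1,a_1,\dots,s_h)$ with probability $\mathbb P_{\pi^0}(s_1,a_1,\dots,s_h)v^0(s_h)/J^0$. The claims are sums and ratios of these probabilities and those in Assumption 3. ∎

The natural objects to estimate are therefore the *relative risks* $q^\pi(s,a)/v^0(s)$.

Assumption 1 does not make the backup of an arbitrary function linear. Skipping is a way around this. At each state, one either continues along the logged trajectory or stops and substitutes a number. If each substituted number can be attained by some mixture of actions, the resulting target has the value of an actual policy as its mean (Weisz et al., 2023; Zheng, 2026).

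### 4.2 The Benefit of Failure Data

An optimal policy fails less than $\pi^0$ from every state. Hence, for every $\pi$ and $s\in\mathcal S_h$,
$$
\nu^\pi(s,a)\,q^{\pi^\star}(s,a)\le C\mu(s,a)\,q^0(s,a)=CJ^0\,Q(\tau\ge h,S_h=s,A_h=a).
$$
So every state-action pair that can contribute much unavoidable cost appears often in the reports. Moreover, $v^{\pi^\star}/v^0$ is at most one.

For success probabilities the inequality is reversed. An optimal policy may succeed surely from a state where $\pi^0$ almost never does, and such a state is missing from the successes even if $\pi^0$ visits it often. Theorem 3 exploits this.

### 4.3 Intuition Behind our Learner

Earlier learners rely on confidence sets whose predictions nearly agree at most states. Ratios of linear functions do not allow this. With features $(1,x,x^2)$, the function $\eta/((x-\xi)^2+\eta)$ is a narrow spike that can be placed at any unobserved $\xi$ without visibly changing the fit.

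We therefore never try to be correct for a whole confidence set. We are correct for *two* candidates at a time. Each candidate specifies an interval of attainable values at each state. If the two intervals meet, we stop and substitute a common point. If they are disjoint, we skip with a probability chosen so that, under either candidate, the mean target lies in that candidate's own interval.

The candidates are supplied by two players, moving backwards through the stages. One argues that a policy is bad, and the other that it is good. Because the skipping rule suits both candidates, either player can always submit true relative risks, whatever the opponent has done. An opponent who strays from these is then penalized by a statistical test, by more than straying gains. So the value of the game is informative, although the learner never finds out which moves are the true ones.

### 4.4 Learner

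**Policies.** Let $\Pi_{\rm lin}$ consist of the policies $\pi(s)=\arg\min_a\langle\phi(s,a),w_h\rangle$ for $s\in\mathcal S_h$, where $w_1,\dots,w_H\in\mathbb R^d$ and ties go to the first action. By Assumption 1 we may take $\pi^\star\in\Pi_{\rm lin}$.

**Candidates.** A pair $(\theta,\theta')\in\mathbb R^{2d}$ defines a stage-$h$ candidate
$$
f_h(s,a)=\frac{\langle\phi(s,a),\theta\rangle}{\langle\phi(s,\pi^0),\theta'\rangle},\qquad s\in\mathcal S_h .
$$
This formula is used at those states where the denominator is positive, $f_h(s,\cdot)\ge0$ and $f_h(s,\pi^0)\le2$. At all other states we set $f_h(s,\cdot)=0$.

A *play* consists of a policy $\pi\in\Pi_{\rm lin}$ and two sequences of candidates, $f=f_{1:H}$ and $g=g_{1:H}$. We view each sequence as a function on $\mathcal S\times\mathcal A$.

**Skipping.** Fix a play and a state $s$. Define
$$
b_f=f(s,\pi^0),\qquad m_f=\min\{2,f(s,\pi(s))\},
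$$
and let $I_f\subseteq[0,2]$ be the closed interval with endpoints $b_f$ and $m_f$. Define $b_g,m_g,I_g$ in the same way. Then set
$$
u_g=\operatorname{med}(m_f,m_g,b_g),\qquad u_f=\operatorname{med}(u_g,m_f,b_f),
$$
$$
\omega=\begin{cases}\dfrac{u_f-u_g}{b_f-b_g}&\text{if }u_f\ne u_g,\\[1mm]0&\text{otherwise,}\end{cases}\qquad\quad T_s(y)=u_f+\omega\,(y-b_f).
$$
The number $\omega$ is the probability of skipping $s$. The next lemma is proved in Appendix A.

**Lemma 2 (A common skipping rule).**

(a) We have $u_f\in I_f$ and $u_g\in I_g$, and both numbers lie between $m_f$ and $m_g$.

(b) The number $\omega$ is well defined and lies in $[0,1]$. The affine map $T_s$ sends $[0,2]$ into itself, and satisfies $T_s(b_f)=u_f$ and $T_s(b_g)=u_g$.

**Statistics.** On a report, let $Y_{\tau+1}=1$ and $Y_h=T_{S_h}(Y_{h+1})$ for $h\le\tau$. Thus $Y_h\in[0,2]$. Let $\rho=(f-g)/(f+g)$, with $0/0=0$. For $h\le\tau$ define
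$$
Z_h=\rho(S_h,A_h)\,Y_{h+1}-\frac{b_f(S_h)-b_g(S_h)}2,\qquad
O_h=\pi^0\big(\pi(S_h)|S_h\big)\,\big(f(S_h,\pi(S_h))-2\big)_+ ,
$$
and set $Z_h=O_h=0$ for $h>\tau$. The test $Z_h\in[-3,3]$ compares $f$ with $g$. The overflow $O_h\in[0,2]$ records what was lost by truncating $m_f$.

Let $\hat{\mathbb E}$ denote the average over the $n$ reports, and put
$$
\beta=\frac{\gamma}{4H},\qquad\lambda=\frac{8C}{\beta}+64C^2H^2 .
$$

**Optimization Problem 1.** Find $\hat\pi\in\Pi_{\rm lin}$ with $U(\hat\pi)\le\inf_{\pi\in\Pi_{\rm lin}}U(\pi)+1/n$, where
$$
U(\pi)=\sup_{f_H}\inf_{g_H}\cdots\sup_{f_1}\inf_{g_1}L(\pi,f,g),\qquad
L(\pi,f,g)=u_f(s_1)+\sum_{h=1}^H\hat{\mathbb E}\big[\lambda Z_h+2C\,O_h\big].
$$

The payoff $L$ is bounded and depends only on observed quantities. The learner outputs $\hat\pi$, which is described by $dH$ numbers.

## 5 Proof of Theorem 1

For a play, let $\Delta=(f-g)^2/(f+g)$, with $0/0=0$. We measure the disagreement between the players by
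$$
\Gamma_h=\frac1{J^0}\sum_{s\in\mathcal S_h}\sum_a\mu(s,a)\,v^0(s)\,\Delta(s,a),\qquad\Gamma=\sum_{h=1}^H\Gamma_h .
$$
The proof uses three lemmas. The first says that either player can tell the truth throughout the game (proof in Appendix B).

**Lemma 3 (Honest play).** Fix $\pi\in\Pi_{\rm lin}$ and one player. Write $p\in\{f,g\}$ for that player's candidates, with $\sigma=1$ if $p=f$ and $\sigma=-1$ if $p=g$. This player has a strategy, called *honest*, whose move at stage $h$ depends only on the moves at later stages, such that every resulting play satisfies the following.

(a) Some policy $\tilde\pi$ has $q^{\tilde\pi}(s,a)=v^0(s)p(s,a)$ and $v^{\tilde\pi}(s)=v^0(s)u_p(s)$ for all $s,a$.

(b) For all $h$, we have $\sigma\,\mathbb E_QZ_h=\Gamma_h/2$ and $\mathbb E_QZ_h^2\le6\Gamma_h$.

The second bounds what the opponent of an honest player can achieve (proof in Appendix C).

**Lemma 4.**

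(a) If $f$ is played honestly, then
$$u_f(s_1)\ge(1-\beta H)\frac{J(\pi)}{J^0}-\frac{C\Gamma}\beta-C\sum_h\mathbb E_QO_h .$$

(b) If $g$ is played honestly and $\pi=\pi^\star$, then
$$u_f(s_1)\le(1+\beta)^H\frac{J^\star}{J^0}+\frac{2C\Gamma}\beta\qquad\text{and}\qquad\mathbb E_QO_h\le4CH\Gamma\quad\text{for all }h .$$

The third is a uniform deviation bound (proof in Appendix D).

**Lemma 5.** There is a number $\iota=O\big((dH\log(2nHC)+\log(1/\delta))/n\big)$ and an event $\mathcal E$ of probability at least $1-\delta$ with the following property. On $\mathcal E$, for all plays, all $h$ and all $W\in\{\pm Z_h,\pm O_h\}$,
$$\hat{\mathbb E}W\ge\mathbb E_QW-\tfrac1{24}\mathbb E_QW^2-\iota .$$

*Proof of Theorem 1.* We work on $\mathcal E$. In any play with an honest player, Lemma 3(b) and the bound $O_h^2\le2O_h$ give
$$
\sigma\hat{\mathbb E}Z_h\ge\tfrac14\Gamma_h-\iota,\qquad\tfrac12\mathbb E_QO_h-\iota\le\hat{\mathbb E}O_h\le2\mathbb E_QO_h+\iota. \tag{1}
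$$
Put $\zeta=H(\lambda+2C)\iota$, and decompose
$$
(1-\beta H)\frac{J(\hat\pi)}{J^0}-(1+\beta)^H\frac{J^\star}{J^0}
=\underbrace{(1-\beta H)\frac{J(\hat\pi)}{J^0}-U(\hat\pi)}_{\rm(I)}
+\underbrace{U(\hat\pi)-U(\pi^\star)}_{\rm(II)}
+\underbrace{U(\pi^\star)-(1+\beta)^H\frac{J^\star}{J^0}}_{\rm(III)} .
$$

**Bounding (I):** Let the maximizer play honestly in the game for $\hat\pi$. Whatever the minimizer does, Lemma 4(a) and (1) give
$$
L\ge(1-\beta H)\frac{J(\hat\pi)}{J^0}+\Big(\frac\lambda4-\frac C\beta\Big)\Gamma-\zeta .
$$
The coefficient of $\Gamma$ is nonnegative, so $\mathrm{(I)}\le\zeta$.

**Bounding (II):** Since $\pi^\star\in\Pi_{\rm lin}$, we have $\mathrm{(II)}\le1/n$.

**Bounding (III):** Let the minimizer play honestly in the game for $\pi^\star$. Whatever the maximizer does, Lemma 4(b) and (1) give
$$
L\le(1+\beta)^H\frac{J^\star}{J^0}+\Big(\frac{2C}\beta+16C^2H^2-\frac\lambda4\Big)\Gamma+\zeta .
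$$
The coefficient of $\Gamma$ is zero, so $\mathrm{(III)}\le\zeta$.

**Combining the Bounds:** We have $\beta H=\gamma/4$, and $e^{\gamma/4}/(1-\gamma/4)\le1+\gamma$ for $\gamma\in(0,1]$. Therefore
$$
J(\hat\pi)\le(1+\gamma)J^\star+\tfrac43\big(2\zeta+1/n\big)J^0 .
$$
Substituting $\lambda$ and $\iota$ proves the first claim. The second follows because $J^\star\le J^0$. ∎

## 6 Limitations and Conclusions

Under linear $q^\pi$-realizability and concentrability, and with logged action probabilities, every successful episode can be discarded without losing polynomial sample complexity. Discarding the failures can make the problem exponentially hard.

Our result is statistical. We do not know how to solve Optimization Problem 1 efficiently, and the pointwise confidence bounds of Zheng (2026) do not carry over to relative risks. The leading terms of Theorems 1 and 2 differ by a factor of $H^2$, and we do not know whether the lower-order term needs $C^2$. We also assumed exact realizability, a memoryless data collection policy, and that all failures are equally likely to be reported.

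Finally, $n$ counts the trajectories that are stored and processed. Waiting for $n$ failures still takes about $n/J^0$ episodes.

# Appendix

## A Proof of Lemma 2

The number $u_g$ is the projection of $m_f$ onto $I_g$. Since $m_g\in I_g$, it lies between $m_f$ and $m_g$. Likewise, $u_f$ is the projection of $u_g$ onto $I_f$, so it lies between $u_g$ and $m_f$. This proves (a).

If $u_f=u_g$, then $T_s$ is constant and (b) is immediate. Otherwise $u_g\notin I_f$. By the symmetry $y\mapsto2-y$, we may assume $u_g<\min I_f=u_f$. Then $u_g<m_f$, which forces $u_g=\max I_g$. Consequently
$$b_g\le u_g<u_f\le b_f .$$
It follows that $\omega\in(0,1]$, $T_s(b_f)=u_f$ and $T_s(b_g)=u_g$. Finally, $T_s$ is increasing, with $T_s(0)=u_g-\omega b_g\ge0$ and $T_s(2)=u_f+\omega(2-b_f)\le2$. ∎

## B Proof of Lemma 3

**Part (a).** We construct the strategy and $\tilde\pi$ together, backwards in $h$. Suppose the moves and $\tilde\pi$ are fixed at all stages after $h$, and that (a) holds there. This determines $q^{\tilde\pi}$ on $\mathcal S_h\times\mathcal A$. The honest move is the candidate with parameters $(\psi_h(\tilde\pi),\psi_h(\pi^0))$, where $\tilde\pi$ is completed arbitrarily for this purpose.

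On $\mathcal S_{h+1}$ we have $v^{\tilde\pi}=v^0u_p\le2v^0$. Costs are nonnegative, so $0\le q^{\tilde\pi}\le2q^0$ at stage $h$. Fix $s\in\mathcal S_h$.

If $v^0(s)=0$, then $q^0(s,\cdot)=0$ because $\pi^0$ has full support. Both identities in (a) then read $0=0$, for any choice of $\tilde\pi(\cdot|s)$.

If $v^0(s)>0$, the denominator of the candidate equals $v^0(s)$. The ratio $q^{\tilde\pi}(s,\cdot)/v^0(s)$ is nonnegative and has $\pi^0$-average at most $2$, so it equals $p(s,\cdot)$. Once both players have moved, Lemma 2(a) places $u_p(s)$ between $b_p$ and $m_p$. Since $b_p\le2$, the number $m_p$ lies between $b_p=p(s,\pi^0)$ and $p(s,\pi(s))$. Hence some mixture $\tilde\pi(\cdot|s)$ of $\pi^0(\cdot|s)$ and the action $\pi(s)$ has $p(s,\tilde\pi)=u_p(s)$. This choice gives $v^{\tilde\pi}(s)=v^0(s)u_p(s)$.

**Part (b).** For $s\in\mathcal S_h$ with $v^0(s)>0$, let $\mathbb E_s$ denote expectation under $Q$ given $\tau\ge h$ and $S_h=s$. We claim that
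$$
\mathbb E_s\big[\mathbf 1\{A_h=a\}Y_{h+1}\big]=\pi^0(a|s)\,p(s,a),\qquad\mathbb E_sY_h=u_p(s). \tag{2}
$$
Assume this at stage $h+1$, which is vacuous for $h=H$. By Lemma 1 and part (a), the first expectation equals
$$
\frac{\pi^0(a|s)}{v^0(s)}\Big(c(s,a)+\sum_{s'}P(s'|s,a)\,v^0(s')\,u_p(s')\Big)=\frac{\pi^0(a|s)\,q^{\tilde\pi}(s,a)}{v^0(s)}=\pi^0(a|s)\,p(s,a).
$$
Summing over $a$ gives $\mathbb E_sY_{h+1}=b_p$. Since $T_s$ is affine, Lemma 2(b) gives $\mathbb E_sY_h=T_s(b_p)=u_p$. This proves (2).

Now $b_f-b_g=\sum_a\pi^0(a|s)\,[\rho\,(f+g)](s,a)$, so (2) yields
$$
\mathbb E_sZ_h=\sum_a\pi^0(a|s)\Big[\rho\Big(p-\frac{f+g}2\Big)\Big](s,a)=\frac\sigma2\,\Delta(s,\pi^0).
$$
For the second moment, note that $Y_{h+1}^2\le2Y_{h+1}$ and $\rho^2p\le\Delta$. By Cauchy–Schwarz, $(b_f-b_g)^2\le(b_f+b_g)\Delta(s,\pi^0)\le4\Delta(s,\pi^0)$. Using (2) again,
$$
\mathbb E_sZ_h^2\le2\,\mathbb E_s\big[\rho(s,A_h)^2Y_{h+1}^2\big]+\tfrac12(b_f-b_g)^2\le6\,\Delta(s,\pi^0).
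$$
Multiplying by $\mu(s)v^0(s)/J^0$ and summing over $s\in\mathcal S_h$ finishes the proof. ∎

## C Proof of Lemma 4

Write $\tilde q,\tilde v$ for the values of the policy $\tilde\pi$ from Lemma 3. Define
$$
D(s)=v^0(s)\,\Delta(s,\pi(s)),\qquad B(s)=v^0(s)\,\big(f(s,\pi(s))-2\big)_+ .
$$
If a policy $\pi'$ agrees with $\pi$ on $\mathcal S_t$, then Assumption 2 and Lemma 1 give
$$
\mathbb E_{\pi'}D(S_t)\le CJ^0\,\Gamma_t,\qquad\mathbb E_{\pi'}B(S_t)\le CJ^0\,\mathbb E_QO_t. \tag{3}
$$

Let $\alpha\in(0,1/2]$ and $x=|f-g|$. We have $x^2=\Delta\,(f+g)\le\Delta\,(2p+x)$. Solving for $x$ and applying the AM–GM inequality gives $x\le\Delta+\sqrt{2p\Delta}\le\alpha p+\Delta/\alpha$. Thus
$$
v^0(s)\,|f-g|(s,\pi(s))\le\alpha\,\tilde q(s,\pi(s))+D(s)/\alpha. \tag{4}
$$

**Part (a).** By Lemma 2(a), $u_f\ge m_f-|f-g|(s,\pi(s))$. Also $v^0(s)m_f=\tilde q(s,\pi(s))-B(s)$. With $\alpha=\beta$ in (4), we get
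$$
\tilde v(s)\ge(1-\beta)\,\tilde q(s,\pi(s))-B(s)-D(s)/\beta .
$$
Unrolling this along trajectories of $\pi$ gives
$$
J^0u_f(s_1)=\tilde v(s_1)\ge(1-\beta)^HJ(\pi)-\sum_t\mathbb E_\pi\big[B(S_t)+D(S_t)/\beta\big].
$$
The claim follows from (3) and $(1-\beta)^H\ge1-\beta H$.

**Part (b).** Let $M(s)=v^0(s)\max\{f,g\}(s,\pi(s))$. By Lemma 2(a), both $v^0u_f$ and $\tilde v=v^0u_g$ are at most $M$. With $a=\pi(s)$, inequality (4) gives
$$
M(s)\le(1+\alpha)\,\tilde q(s,a)+\frac{D(s)}\alpha\le(1+\alpha)\Big(c(s,a)+\sum_{s'}P(s'|s,a)M(s')\Big)+\frac{D(s)}\alpha .
$$
Unrolling from $s\in\mathcal S_h$ along $\pi=\pi^\star$ yields
$$
M(s)\le(1+\alpha)^H\Big(v^{\pi^\star}(s)+\frac1\alpha\,\mathbb E_{\pi^\star}\Big[\sum_{t\ge h}D(S_t)\,\Big|\,S_h=s\Big]\Big). \tag{5}
$$
For the first claim, take $s=s_1$ and $\alpha=\beta$, and use (3) together with $(1+\beta)^H\le2$.

For the second claim, take $\alpha=1/(2H)$, so that $(1+\alpha)^H\le2$. Since $v^{\pi^\star}\le v^0$, inequality (5) gives
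$$
B(s)\le\big(M(s)-2v^0(s)\big)_+\le4H\,\mathbb E_{\pi^\star}\Big[\sum_{t\ge h}D(S_t)\,\Big|\,S_h=s\Big].
$$
Apply (3) to the policy that follows $\pi^0$ before stage $h$ and $\pi^\star$ from stage $h$ on. This gives
$$
J^0\,\mathbb E_QO_h\le\sum_{s\in\mathcal S_h}\mu(s)B(s)\le4HCJ^0\,\Gamma .\qquad∎
$$

## D Proof of Lemma 5

Round each $W$ down to $\bar W=\lfloor nW\rfloor/n\in[-3,3]$. Let $N$ be the largest number of distinct restrictions of these rounded functions to a list of $2n$ reports.

**Bounding $N$:** We use Warren's bound, in the form given by Goldberg and Jerrum (1995). It states that $m\ge k$ polynomials of degree at most $r$ in $k$ real variables realize at most $(8erm/k)^k$ sign vectors in $\{-,0,+\}^m$.

A play has $k=5dH$ parameters, and $2n$ reports contain at most $2nH$ states. We partition the parameter space in three rounds, each refining the cells of the previous one.

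1. At each of these states, fix the signs of the linear forms that determine $\pi(s)$ and that decide whether $f(s,\cdot)$ and $g(s,\cdot)$ are set to zero. On each cell, $f(s,a)$ and $g(s,a)$ are fixed rational functions of degree $O(1)$.
2. Fix the signs of all $f(s,a)+g(s,a)$, and all comparisons among $b_f$, $b_g$, $f(s,\pi(s))$, $g(s,\pi(s))$ and $2$. Each of $m_f,m_g,u_f,u_g$ equals one of these five numbers. So on each cell, $\rho$, $\omega$ and $O_h$ are fixed rational functions of degree $O(1)$, and $Y_h$ and $Z_h$ are fixed rational functions of degree $O(H)$.
3. Compare the value of each $W$ on each report with all multiples of $1/n$ in $[-3,3]$. This fixes every $\bar W$.

Each round uses $\operatorname{poly}(n,H,|\mathcal A|)$ polynomials of degree $O(H)$ per cell, padded to $k$ polynomials if necessary. There are $4H$ functions $W$ per play, and $|\mathcal A|\le C$. Hence $\log N=O(dH\log(2nHC))$.

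**Symmetrization:** Let $\kappa=1/96$ and $G=\bar W-\bar W^2/48$, so that $G^2\le2\bar W^2$. Define
$$
R=\sup_G\big\{\mathbb E_QG-\hat{\mathbb E}G-\kappa\,(\mathbb E_QG^2+\hat{\mathbb E}G^2)\big\}.
$$
Let $G_j$ and $G'_j$ be the values of $G$ on the $j$-th report and on an independent copy of it. By Jensen's inequality,
$$
\mathbb E\,e^{\kappa nR}\le\mathbb E\sup_G\exp\Big(\kappa\sum_j(G'_j-G_j)-\kappa^2\sum_j\big(G_j^2+G_j'^2\big)\Big).
$$
Swapping each report with its copy by an independent fair coin does not change the right-hand side. Given the $2n$ reports, the supremum is over at most $N$ functions. For each of them, the expectation over the coins is
$$
\prod_j\cosh\big(\kappa(G'_j-G_j)\big)\,e^{-\kappa^2(G_j^2+G_j'^2)}\le1 ,
$$
because $\cosh x\le e^{x^2/2}$. So $\mathbb E\,e^{\kappa nR}\le N$, and $R\le96\log(N/\delta)/n$ with probability at least $1-\delta$.

On this event, substitute the definition of $G$ and use $\kappa G^2\le\bar W^2/48$. The empirical squares cancel, leaving
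$$
\hat{\mathbb E}\bar W\ge\mathbb E_Q\bar W-\tfrac1{24}\mathbb E_Q\bar W^2-96\log(N/\delta)/n .
$$
Finally, $0\le W-\bar W\le1/n$ and $|W^2-\bar W^2|\le6/n$. The lemma therefore holds with $\iota=(96\log(N/\delta)+2)/n$. ∎

## E Proofs of the Lower Bounds

Costs that are not specified are zero. A *sink* has no cost and leads to the sink of the next stage.

### E.1 Proof of Theorem 2

**Construction:** Each stage $h\ge2$ has $d-2$ *contexts*, making $k=(H-1)(d-2)$ in total. A chain of waiting states, starting at $s_1$, ignores the actions and delivers the episode to each context with probability $1/k$. Contexts lead to a sink.

There are three actions. Let $\eta=8\epsilon\le1/2$ and $\xi\in\{\pm1\}^k$. At context $j$,
$$
c=\Big(\frac12,\ \frac{1+\xi_j\eta}2,\ \frac{1-\xi_j\eta}2\Big),\qquad\pi^0=\Big(1-\frac2C,\ \frac1C,\ \frac1C\Big).
$$
Elsewhere $\pi^0$ is uniform. Then $J^0=1/2$. Assumption 2 holds because state distributions do not depend on the policy.

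For Assumption 1, take a basis $e_0,\dots,e_{d-1}$. Give the three actions at the $i$-th context of a stage the features $e_0$, $e_0+e_i$ and $e_0-e_i$. Give waiting states the feature $e_{d-1}$, and sinks the feature $0$.

**Analysis:** A report ends at context $j$ with action $2$ or $3$ with probability $(1\pm\xi_j\eta)/(Ck)$. Flipping $\xi_j$ therefore changes $Q$ by a $\chi^2$-divergence of
$$\frac{8\eta^2}{Ck(1-\eta^2)}\le\frac{11\eta^2}{Ck}.$$
Since $n\le Ck/(22\eta^2)$, the two laws of the data have KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $R\in[0,1]$ be the probability that $\hat\pi$ takes a suboptimal action, averaged over contexts. For uniform $\xi$, the preceding bound gives $\mathbb ER\ge1/4$, so $R>1/8$ with probability at least $1/7$. Since $J(\hat\pi)-J^\star\ge\eta RJ^0$, the claim holds for some $\xi$. ∎

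### E.2 Proof of Theorem 3

**Construction:** There are two actions, and $\pi^0$ is uniform. Stage $h\ge2$ has states $x_h,y_h,z_h$, and the features are one-hot within each stage. Let $\xi\in\{1,2\}$.

- From $s_1$, the episode moves to $y_2$ with probability $1/2$. Otherwise it moves to $x_2$ if the action is $\xi$, and to $z_2$ if not.
- From $x_h$, action $1$ leads to $x_{h+1}$ and action $2$ leads to $z_{h+1}$.
- From $y_h$, both actions lead to $x_{h+1}$ with probability $1/H$, and to $y_{h+1}$ otherwise.
- From $z_h$, both actions lead to $z_{h+1}$. The only cost is $c(z_H,\cdot)=1$.

We have $\mu(y_h)\ge1/6$, $\mu(x_h)\ge1/(6H)$ and $\mu(z_h)\ge1/4$. So Assumption 2 holds with $C=12H$, and $\pi^0$ succeeds with probability at least $1/6$. Also $J^\star=0$, and $J(\pi)\ge(1-\pi(\xi|s_1))/2$ for every $\pi$.

**Analysis:** The probabilities of trajectories through $y_2$ do not depend on $\xi$. Successes through $x_2$ have total probability $2^{-H}$. The two laws of a successful trajectory are thus within $6\cdot2^{-H}$ in total variation, and the two laws of the data are within $1/2$. Hence, for some $\xi$, we have $\hat\pi(\xi|s_1)\le1/2$ with probability at least $1/4$. ∎

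### E.3 Proof of Theorem 4

**Construction:** There are two actions, and $\pi^0$ is uniform. Let $m=H-2$, $\varrho=1.1^{-m}<1/100$ and $N=\lceil1/\varrho\rceil$. For a small $\eta>0$, put
$$
V=\frac{(2\eta)^m}{2\varrho},\qquad p=\frac{2V}{m(N-1)} .
$$
Each stage $h\in[2:H-1]$ has contexts $x\in[N]$. One of them, $\xi_h$, is a *trap*, and the others are *ordinary*. The trap of stage $H$ is a single state of cost $1$.

- From any context, action $1$ leads to the next trap with probability $3\eta$, and action $2$ does so with probability $\eta$. Otherwise the episode enters a sink.
- At context $x$ of stage $h$, action $2$ costs $\ell_h(x)=(x-\xi_h)^2/N^2$, and action $1$ is free.
- From $s_1$, the episode moves to $\xi_2$ with probability $1/2$. The remaining mass follows a chain of waiting states that ignores the actions. This chain delivers the episode to each ordinary context $x$ of stage $h$ with overall probability $p/\ell_h(x)$.

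Choose $\eta$ so small that
$$pmN^3\le1/4,\qquad3\eta<N^{-2},\qquad3\eta\,pmN^3\le\varrho V .$$
This is possible because $p\to0$ as $\eta\to0$, while $p/V$ does not depend on $\eta$. The first condition makes the waiting chain well defined.

Use the features $\phi(x,1)=e_1$ and $\phi(x,2)=e_2+xe_3+x^2e_4$ at contexts. Use $e_5$ at waiting states, $e_6$ at sinks and $e_1$ at the last trap. These features do not depend on $\xi$, and costs and transitions are linear in them. So the MDP is linear, and Assumption 1 holds.

**Coverage:** By the second condition on $\eta$, the optimal policy takes action $1$ at ordinary contexts and action $2$ at traps. The probabilities of waiting states and ordinary contexts do not depend on the policy. Any sequence of states leading to a trap contains at most one ordinary context, so it is at most $3/2$ times as likely under $\pi^\star$ as under $\pi^0$. Each sink has $\mu(s)\ge1/4$. Hence $\nu^{\pi^\star}(s,a)\le8\mu(s,a)$.

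**Costs:** For every $\pi$,
$$
J(\pi)=p\sum_h\sum_{x\ne\xi_h}\pi(2|h,x)+\varrho V\prod_h\frac{1+2\pi(1|h,\xi_h)}2+r(\pi), \tag{6}
$$
where $h$ ranges over $[2:H-1]$. The remainder $r(\pi)$ is the cost of reaching the last trap through an ordinary context. It lies in $[0,\varrho V]$ by the third condition on $\eta$. It follows that $J^\star\le2\varrho V$ and $V\le J^0\le(1+2\varrho)V$. So it suffices to show that $J(\hat\pi)\ge V/5$ with probability at least $1/4$.

**Analysis:** Let $\bar Q$ be the law of a report that waits, taking uniform actions, until it reaches a uniformly chosen one of all $mN$ contexts, and ends there with action $2$. This law does not depend on $\xi$. Its total variation distance from $Q$ is at most $2\varrho+1/N\le3\varrho$. Replacing $Q$ by $\bar Q$ therefore changes the probability of any event by at most $3\varrho n\le1/4$.

Draw the $\xi_h$ independently and uniformly, and run the learner on data from $\bar Q$. Then $\hat\pi$ is independent of $\xi$. Let $z$ be the average of $\hat\pi(2|h,x)$ over all contexts.

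- If $z\ge1/8$, the first term of (6) is at least $pm(N/8-1)\ge V/5$.
- If $z<1/8$, Markov's inequality gives $\sum_h\hat\pi(1|h,\xi_h)\ge3m/4$ with probability at least $1/2$ over $\xi$. Since $1+2y\ge3^y$ on $[0,1]$, the second term of (6) is then at least $\varrho V(3^{3/4}/2)^m\ge V$.

Thus $J(\hat\pi)\ge V/5$ with probability at least $1/2$ under $\bar Q$, and with probability at least $1/4$ under $Q$. This holds on average over $\xi$, and hence for some $\xi$. ∎
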